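# Sharp Limits on the Pessimistic Bound for Adversarially Missing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When label information is withheld adversarially, the error of a classifier can be bounded through its *pessimistic error* $B$, its worst training error over all labelings that remain feasible. Syed and Taskar proved a lower bound of about $B/4$ under three assumptions, and asked whether two of them, separability and stability, are needed. We answer this question for finite domains, 0-1 loss and truthful labelers, keeping their third assumption, reciprocity.

Stability cannot be dropped. Without it, the best lower bound for separable information with $k$ labels is $B-(1-1/k)$, up to terms that vanish for large samples from diffuse distributions. When each label is either shown or erased, it is $B-1/k$. In the most favorable such setting with a fixed fraction $\rho$ of $N$ labels erased, the optimal number of mistakes at fixed confidence is bounded for $\rho<1/k$, of order $\sqrt N$ for $\rho=1/k$, and $(\rho-1/k)N+O(\sqrt N)$ for $\rho>1/k$. The proof extends Meshulam's bound on irredundant subcubes to combinatorial boxes.

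Separability can be dropped if stability holds on typical samples. For large samples, the factor $1/4$ can then be raised to any constant below $1/2$, but not to $1/2$. If both assumptions are dropped, no lower bound remains.

## 1 Introduction

A learner that does not know why labels are missing can protect itself by assuming the worst about them. Syed and Taskar [1] developed this idea in a model where an adversarial labeler chooses what to disclose from a known family of options. They bounded the error of a classifier by its pessimistic error, and their GAME algorithm minimizes a bound of this form. To justify the pessimism, they proved that any learner can be forced to incur about a quarter of its pessimistic error.

There is a reason to doubt that this holds in general. Suppose a labeler must reveal half of the labels, and may reveal only negative ones. If the classes are nearly balanced, almost every hidden label is positive, however the labeler chooses. Yet every completion of the hidden labels is feasible, so the pessimistic error is at least $1/2$.

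This example depends on the class balance, whereas the lower bound may choose the true labeling. But if the labeler's options vary with the sample, a similar effect can occur for every true labeling. The stability assumption of [1] excludes such variation. As we will see, its literal form also excludes revealing even a single label.

*We determine how far a learner can get below its pessimistic error when the assumptions of [1] are removed.* The table gives the lower bounds for truthful, reciprocal families, omitting vanishing terms. Here $\tau=(k-j+1)/k$, where $k$ is the number of labels and every ambiguous example has at least $j$ candidate labels.

| | Separable | Not assumed separable |
|---|---|---|
| Stable on typical samples | $aB$ for every $a<1/2$ | $aB$ exactly when $a<1/2$ |
| Not assumed stable | $\max\{B-\tau,0\}$, which is tight | $0$, which is tight |

Our main result concerns the lower left entry. For every number of ambiguous examples and every mistake budget, it determines the smallest achievable failure probability up to a logarithmic factor. For instance, with a quarter of $N$ binary labels erased, there is a family for which a learner makes at most six mistakes with probability $0.99$, for all large $N$. No family achieves this with three mistakes.

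**Related Work:** Syed and Taskar showed that reciprocity is needed and left the other two assumptions open [1, Section 6]. We know of no later resolution. Minimax prediction against one fixed set of feasible labelings is studied by Balsubramani and Freund [2]. That an adversary's choice of message can itself be informative is the Monty Hall effect, analyzed for a known prior by van Ommen et al. [3]. Gains from informative missingness in parametric models are studied in [4].

Our tools come from extremal set theory. Aharoni and Holzman bounded irredundant families of subcubes by linear algebra, and Meshulam [5] improved their bound. Ellis [6] reproved Meshulam's bound using Bollobás's inequality and nearly matched it with a random construction. For two labels and zero mistakes, our Theorem 2 is a translation of the results of Meshulam and Ellis. We extend Ellis's construction to all mistake budgets and candidate-set sizes. The lower bound for $j<k$ needs a new inequality (Lemma 2).

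Lemma 1 extends a theorem of Balogh, Bollobás, Morris and Riordan [7] on bootstrap percolation to product measures and arbitrary monotone events, and uses their tensor products of general-position vectors. Their theorem generalizes one of Alon [8]. Related algebraic Sauer bounds appear in [9, 10].

## 2 Learning Framework

Let $\mathcal X=[N]$ and $\mathcal Y=\{0,\dots,k-1\}$, with $N,k\ge2$. Labels are added modulo $k$. Labelings and classifiers are both elements of $\mathcal Y^N$. For a distribution $w$ on $\mathcal X$, write
$$d_w(g,h)=\sum_i w(i)\,\mathbf 1\{g_i\ne h_i\}.$$

A sample $\mathbf x\in\mathcal X^m$ is drawn i.i.d. from $\mu$ and labeled by an unknown $h^*$. Its empirical distribution is $p_{\mathbf x}$. A classifier $c$ has *risk* $d_\mu(c,h^*)$ and *training error* $d_{p_{\mathbf x}}(c,h^*)$. We write $\epsilon(\delta,m)$ for a uniform convergence rate: for each $h^*$, with probability at least $1-\delta$, these two errors differ by at most $\epsilon(\delta,m)$ for every classifier the learner might output. Since $\mathcal X$ is finite, we may take $\epsilon(\delta,m)\to0$ as $m\to\infty$.

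A *soft labeling* $\mathbf q$ gives each of the $m$ examples a distribution on $\mathcal Y$. A *label regularization function* $R$ maps soft labelings to $\mathbb R\cup\{\infty\}$. Each labeled sample has a nonempty set $\mathcal R(\mathbf x,\mathbf y)$ of such functions. The labeler picks $R\in\mathcal R(\mathbf x,h^*(\mathbf x))$, and a possibly randomized algorithm maps $(\mathbf x,R)$ to a classifier $c$. Define the *feasible set*, the *menu* and the *pessimistic error* by
$$S_R=\{h:R(h(\mathbf x))<\infty\},\qquad M(\mathbf x)=\bigcup_h\mathcal R(\mathbf x,h(\mathbf x)),\qquad B(c,R)=\max_{h\in S_R}d_{p_{\mathbf x}}(c,h).$$

The three assumptions of [1] are as follows.

**Assumption 1** (Separability). *Each $R$ has candidate sets $Y_1,\dots,Y_N\subseteq\mathcal Y$ such that $R(\mathbf q)<\infty$ exactly when $\mathrm{supp}(\mathbf q_t)\subseteq Y_{x_t}$ for all $t\in[m]$.*

We put $Y_i=\mathcal Y$ at unsampled points, so that $S_R$ is the *box* $\prod_iY_i$. Point $i$ is *ambiguous* if $|Y_i|>1$. For $2\le j\le k$, a separable family is *$j$-separable* if all ambiguous points have $|Y_i|\ge j$. Thus $j=2$ is plain separability, and $j=k$ means that each label is shown or erased. Throughout,
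$$\tau=\frac{k-j+1}{k}.$$

**Assumption 2** ($\gamma$-Stability). *If $\|p_{\mathbf x}-p_{\mathbf x'}\|_\infty\le\gamma$, then for every $h$ and $R\in\mathcal R(\mathbf x,h(\mathbf x))$, some $R'\in\mathcal R(\mathbf x',h(\mathbf x'))$ has $S_{R'}=S_R$.*

**Assumption 3** (Reciprocity). *A function $R\in\mathcal R(\mathbf x,\mathbf y)$ also belongs to $\mathcal R(\mathbf x,\mathbf y')$ whenever $R(\mathbf y')<\infty$.*

A family is *truthful* if $h\in S_R$ for all $R\in\mathcal R(\mathbf x,h(\mathbf x))$. The upper bound of [1] is infinite for an untruthful $R$. **All families in this paper are truthful and reciprocal.** Hence $R\in M(\mathbf x)$ is available for the labeling $h$ exactly when $h\in S_R$.

The bounds of [1] use $\tilde B(c,R)$, the maximum over $\mathbf q$ of the expected training error under $\mathbf q$ minus $R(\mathbf q)$. Normalize $R$ to have infimum zero. Theorem 2 of [1] says that under Assumptions 1–3, once $m$ is at least of order $\gamma^{-2}\log(N/\delta)$, every algorithm and every $\mu$ admit an $h^*$ such that, with probability at least $1/4-2\delta$, some available $R$ gives
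$$d_\mu(c,h^*)\ \ge\ \tfrac14\tilde B(c,R)-\epsilon(\delta,m).\tag{1}$$

We have $\tilde B\le B$ if $R$ is separable, or if $R$ is finite only on mixtures of feasible labelings. In these cases our lower bounds also hold for $\tilde B$. All our examples have $\tilde B=B$.

### 2.1 Families Defined by Covers

Let $\mathcal S$ be a cover of $\mathcal Y^N$ by nonempty sets, and let $\zeta(\mathbf x)\in\mathcal Y^N$ be a *shift* computed from the unlabeled sample. They define a family as follows.

If $\mathbf x$ misses a point of $\mathcal X$, the only option is $R\equiv0$. Otherwise the menu has one $\{0,\infty\}$-valued function for each translate $S+\zeta(\mathbf x)$, $S\in\mathcal S$. For a box, this function is zero on the soft labelings supported on its sides. For any other set, it is zero on the mixtures of that set's labelings.

The functions available for $h$ are those whose translate contains $h$. For a vector $\mathbf y$ that labels two copies of a point differently, which never occurs under any $h^*$, we make the whole menu available. The family is truthful and reciprocal, and its functions are convex.

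When $\mu$ has full support, we use the following *standard shift*. Cut the real line into $k^N$ intervals of equal standard Gaussian mass, indexed by $\mathcal Y^N$. Let $\zeta(\mathbf x)$ index the interval containing
$$\frac{\sqrt m\,(p_{\mathbf x}(1)-\mu(1))}{\sqrt{\mu(1)(1-\mu(1))}}.$$
By the central limit theorem, for every fixed $h^*$, the law of $h^*-\zeta(\mathbf x)$ tends to uniform as $m\to\infty$.

## 3 Upper and Lower Bounds

We begin with the reason to look for a lower bound that avoids Assumption 2. All proofs are in the supplement.

**Proposition 1.** *If Assumption 2 holds with $\gamma\ge1/m$, then $S_R=\mathcal Y^N$ for every $\mathbf x$ and $R\in M(\mathbf x)$. In that case, for every algorithm and every $\mu$, there is an $h^*$ such that with probability at least $1/2$ some available $R$ gives risk at least $1/2$.*

The condition $m\ge\gamma^{-2}$ implies $\gamma\ge1/m$. So, read literally, (1) concerns only labelers who never rule out a labeling, and it holds without separability. Our first theorem covers informative labelers.

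**Theorem 1.** *Let $\mathcal R$ be $j$-separable. There is a rule for choosing $R$, independent of the learning algorithm, with the following property. For every algorithm, $\mu$, $m$ and $\delta\in(0,1)$, there is an $h^*$ such that with probability at least $1-2\delta$,*
$$d_\mu(c,h^*)\ \ge\ B(c,R)-\tau-\|p_{\mathbf x}\|_2\sqrt{\tfrac12\ln(1/\delta)}-\epsilon(\delta,m).$$

Since $E\|p_{\mathbf x}\|_2^2\le\|\mu\|_2^2+1/m$, the third term is small when $m$ is large and no point is heavy. Compared with (1), the coefficient of $B$ is one and the probability is close to one, at an additive cost of $\tau$.

To show that this cost is unavoidable, we ask a finer question. Let $\mu$ be uniform and let $0\le r<u\le N$ be integers. A run *fails* if, for some available $R$, fewer than $u$ points are ambiguous or the algorithm misclassifies more than $r$ points of $\mathcal X$. Here the choice of $R$ may depend on the algorithm and its random bits. Define
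$$\delta^*(u,r)=\inf\ \max_{h^*}\ \Pr[\text{failure}],$$
where the infimum is over sample sizes, $j$-separable families and algorithms, with no restriction on the output classifier. Let $F$ be the distribution function of $\mathrm{Binomial}(N,\tau)$.

**Theorem 2.** *For all $2\le j\le k$ and $0\le r<u\le N$, let $\eta=F(u-r-1)/F(u)$. Then*
$$\eta\ \le\ \delta^*(u,r)\ \le\ \min\Big\{\eta\ln\frac e\eta,\ \ F(u-r-1)+1-F(u)\Big\}.$$

The theorem exhibits a phase transition when the ambiguous fraction crosses $\tau$. Let $\Phi$ be the standard Gaussian distribution function.

**Corollary 1.** *Fix $j$, $k$, $\rho\in(0,1]$ and $\delta\in(0,1/20]$. Let $r^*$ be the least $r$ with $\delta^*(\lfloor\rho N\rfloor,r)\le\delta$.*

*(a) If $\rho<\tau$, put $\kappa=\frac{\rho(1-\tau)}{\tau(1-\rho)}$. For all large $N$,*
$$r^*=\frac{\ln(1/\delta)}{\ln(1/\kappa)}+O(\ln\ln(1/\delta)),$$
*where the implied constant depends only on $\kappa$.*

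*(b) If $\rho=\tau$, then $r^*=\Theta(\sqrt N)$.*

*(c) If $\rho>\tau$, then $r^*=(\rho-\tau)N+\Phi^{-1}(1-\delta)\sqrt{\tau(1-\tau)N}+o(\sqrt N)$.*

For $k=2$ and $\rho=1/4$ we have $\eta\to3^{-(r+1)}$. The numbers in the introduction follow from $3^{-7}(1+7\ln3)<0.01<3^{-4}$.

**Corollary 2.** *Fix $j$, $k$, $\rho\in(0,1]$ and $\xi>0$. For all large $N$, uniform $\mu$, and all $m$ large enough given $N$, there are a $j$-separable family and an algorithm with the following property. For every $h^*$, with probability at least $1-\xi$, every available $R$ satisfies*
$$\min_{c'}B(c',R)\ge\rho-\xi\qquad\text{and}\qquad d_\mu(c,h^*)\le\max\{\rho-\tau,0\}+\xi.$$

Thus $\tau$ is optimal in Theorem 1. Taking $\rho=\tau$ also shows that (1) is false without Assumption 2, whatever positive constants replace the factor $1/4$ and the probability $1/4$.

We now turn to separability. In view of Proposition 1, we use a weaker form of stability that allows labels to be revealed.

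**Assumption 2′** (Typical stability). *There is a set $S$ such that, with probability at least $1-\delta$ over $\mathbf x\sim\mu^m$, some $R\in M(\mathbf x)$ has $S_R=S$.*

Suppose Assumption 2 is imposed only on samples with $\|p_{\mathbf x}-\mu\|_\infty\le\gamma/2$, and $m\ge2\gamma^{-2}\ln(2N/\delta)$. Then Assumption 2′ follows: these samples have probability at least $1-\delta$ by Hoeffding's inequality, and they all share the same feasible sets.

**Theorem 3.** *(a) Let $\mathcal R$ satisfy Assumption 2′, and let $0\le a<1/2$. For every algorithm there is an $h^*$ such that, with probability at least $(1-\delta)\frac{1-2a}{2-2a}$, some available $R$ gives*
$$d_\mu(c,h^*)\ \ge\ a\big(B(c,R)-\mathrm{TV}(p_{\mathbf x},\mu)\big).$$

*(b) Let $k=2$, let $n\ge4$ be a power of two, and let $\mu$ be uniform on $N=n-1$ points. There are a family satisfying Assumption 2′ for all large $m$, and an algorithm, with the following property. For every $h^*$ and every sample containing all points, $B(c,R)=1$, while the risk equals $\frac{n-2}{2n-2}<\frac12$ with probability $1-1/n$.*

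The total variation term vanishes as $m\to\infty$. So every factor below $1/2$ holds with constant probability, and $1/2$ does not. Finally, one of the two assumptions must be kept.

**Theorem 4.** *For every $k$ and $\xi>0$, there is an $N$ such that, for uniform $\mu$ and all large $m$, some family and algorithm have the following property. For every $h^*$, with probability at least $1-\xi$, every available $R$ gives risk $0$ and $B(c,R)\ge1-\xi$.*

## 4 Algorithm

We describe the family and learner behind the upper bound in Theorem 2. A vector $z\in\mathcal Y^N$ assigns point $i$ the set of $j-1$ *decoy* labels
$$Z_i(z)=\{z_i,z_i+1,\dots,z_i+j-2\}.$$
Let $T_z(g)=\{i:g_i\notin Z_i(z)\}$. Let $Q_{z,g}$ be the box whose $i$th side is $Z_i(z)\cup\{g_i\}$ for $i\in T_z(g)$, and $\{g_i\}$ otherwise. Checking each coordinate shows that
$$h\in Q_{z,g}\quad\Longrightarrow\quad T_z(h)\subseteq T_z(g)\ \text{ and }\ \{i:h_i\ne g_i\}=T_z(g)\setminus T_z(h).\tag{2}$$

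Given a finite list $\mathcal Z$ of vectors, call $(z,g)$ *admissible* if $z\in\mathcal Z$ and $|T_z(g)|=u$. The cover consists of the boxes of all admissible pairs, together with a singleton for each labeling they miss. With the standard shift, it defines a $j$-separable family.

---
**Algorithm 1** DECOY

1. **Given:** the list $\mathcal Z$, the sample $\mathbf x$ and the function $R$.
2. If $S_R-\zeta(\mathbf x)=Q_{z,g}$ for an admissible pair, take the first such pair and **return** $g+\zeta(\mathbf x)$.
3. Otherwise **return** any element of $S_R$.
---

With one indicator feature for each pair $(i,y)$, every output is a linear classifier. With these features, the GAME objective of [1] (pessimistic log loss plus $\alpha\|\boldsymbol\theta\|^2$) is strictly convex and symmetric in the labels of each $Y_i$. Its minimizer therefore gives all candidates at a point the same score. If ties go to the smallest label and $h^*\equiv k-1$, it errs on every ambiguous point. In the regime of Corollary 1(a), GAME thus makes linearly many mistakes where DECOY makes boundedly many.

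The family is only mildly unstable. If $\gamma=o(m^{-1/2})$, then with probability tending to one, every sample within $\gamma$ of $\mathbf x$ has the same shift and hence the same feasible sets.

The example also does not require enormous samples. If $k$ divides $N$, the shift $\zeta(\mathbf x)=(x_1,\dots,x_N)\bmod k$ is exactly uniform. With this shift, any $m\ge N$ attains the upper bound of Theorem 2 up to an additive $Ne^{-m/N}$, which bounds the probability of missing a point.

## 5 Future Work

The two sides of Theorem 2 can differ by the factor $\ln(e/\eta)$. Closing this gap would remove the $\ln\ln$ term in Corollary 1(a). In that regime our list $\mathcal Z$ is random and exponentially long, and an efficiently decodable replacement would be of interest. Our theorems also describe the most favorable families. It remains to characterize how far pessimism can be beaten for a given family.

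# Supplement

## A Two Inequalities for Boxes

Reading labels as integers, with $0^0=1$, let
$$C=\Big\{v\in\mathbb R^{\mathcal Y}:\ \sum_y v_y\,y^s=0\ \text{ for } s=0,\dots,j-2\Big\}.$$
Any $j-1$ columns of this Vandermonde system are linearly independent. Three facts follow:

- $\dim C=k-j+1=\tau k$.
- A vector in $C$ is determined by any $k-j+1$ of its entries.
- Each $j$-element set $J\subseteq\mathcal Y$ is the exact support of some $v_J\in C$.

A *$j$-box* is a box whose sides have size $j$ (*long*) or $1$ (*short*). For a $j$-box $Q$, let $\psi_Q$ be the tensor product of $v_J$ for each long side $J$ and the unit vector $e_y$ for each short side $\{y\}$. Its support is exactly $Q$.

**Lemma 1.** *Suppose $\mathcal Y^N$ is totally ordered, and each $h$ is the last point of a $j$-box $Q_h$ whose long sides are indexed by $U(h)$. Let $\pi=\prod_i\pi_i$ be a product distribution. Let $Z_i$ consist of $j-1$ least likely labels under $\pi_i$, and put $T(g)=\{i:g_i\notin Z_i\}$. Then for every family $\mathcal A$ of subsets of $[N]$ that is closed under supersets,*
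$$\pi\{h:U(h)\in\mathcal A\}\ \le\ \pi\{g:T(g)\in\mathcal A\}.$$

*Proof.* Call the two sets $G$ and $G^*$. Put $b_{i,y}=v_{Z_i\cup\{y\}}$ for $y\notin Z_i$, and $b_{i,y}=e_y$ for $y\in Z_i$. For each $i$, the vectors of the first kind form a basis of $C$, and all $k$ vectors form a basis of $\mathbb R^{\mathcal Y}$.

Let $b_g=\bigotimes_i b_{i,g_i}$. Then $\psi_{Q_h}$ lies in the span of the $b_g$ with $T(g)\supseteq U(h)$. If $h\in G$, all these $g$ belong to $G^*$.

The matrix $(\psi_{Q_h}(h'))_{h,h'\in G}$ is triangular with nonzero diagonal. Hence $(b_g(h))_{g\in G^*,\,h\in G}$ has rank $|G|$. A nonzero term in the determinant of a nonsingular $|G|\times|G|$ submatrix gives an injection $\iota:G\to G^*$ with $b_{\iota(h)}(h)\ne0$.

Let $g=\iota(h)$. For each $i$, either $h_i=g_i$, or $h_i\in Z_i$ and $g_i\notin Z_i$. In both cases $\pi_i(h_i)\le\pi_i(g_i)$. Thus $\pi(h)\le\pi(\iota(h))$, and summing over $G$ finishes the proof. ∎

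Write $\beta_t=\binom Nt\tau^t(1-\tau)^{N-t}$, so that $F(t)=\sum_{s\le t}\beta_s$.

**Lemma 2.** *Let $G\subseteq W\subseteq\mathcal Y^N$. Suppose each $h\in G$ has a $j$-box $Q_h\subseteq W$ with $t$ long sides and $Q_h\cap G=\{h\}$. Then*
$$|G|\le\frac{\beta_t}{F(t)}\,|W|.$$

For $j=k$ and $W=\mathcal Y^N$ this is Meshulam's bound [6, Theorem 6]. By (2), equality holds for all parameters when $G=\{h:|T_z(h)|=t\}$ and $W=\{h:|T_z(h)|\le t\}$.

*Proof.* We first prove a Kraft-type inequality for boxes whose long sides come first. We then average over coordinate orders, as in the usual proof of Bollobás's inequality.

For $A\subseteq\mathcal Y^n$, let $D_n(A)$ be the dimension of the space of functions in $C^{\otimes n}$ supported in $A$.

*Claim.* Let $G\subseteq W\subseteq\mathcal Y^n$. Suppose each $h\in G$ has a $j$-box $Q_h\subseteq W$ with $Q_h\cap G=\{h\}$, whose long sides are exactly the first $\ell(h)$ coordinates. Then
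$$\sum_{h\in G}\tau^{-\ell(h)}+\tau^{-n}D_n(W\setminus G)\ \le\ |W|.\tag{3}$$

We use induction on $n$. For $n=0$ the space has one point and $D_0(A)=|A|$, so (3) is an equality.

Let $n\ge1$, and write $A_y=\{g:(g,y)\in A\}$. If $\psi\in C^{\otimes n}$, each slice $\psi(\cdot,y)$ lies in $C^{\otimes(n-1)}$ and each line $\psi(g,\cdot)$ lies in $C$. So $\psi$ is determined by its slices over any set $I$ of $\tau k$ labels, which gives $D_n(A)\le\sum_{y\in I}D_{n-1}(A_y)$. Averaging over $I$,
$$D_n(A)\le\tau\sum_{y\in\mathcal Y}D_{n-1}(A_y).\tag{4}$$

Let $G'=\{h\in G:\ell(h)<n\}$. For $h\in G\setminus G'$, the function $\psi_{Q_h}$ lies in $C^{\otimes n}$ and is supported in $W\setminus G'$. It is nonzero at $h$ and zero on the rest of $G$. These functions are therefore independent modulo the functions that vanish on $G$, so
$$|G\setminus G'|+D_n(W\setminus G)\le D_n(W\setminus G').\tag{5}$$

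By (5) and then (4), the left side of (3) is at most
$$\sum_{y\in\mathcal Y}\Big[\sum_{h\in G':\,h_n=y}\tau^{-\ell(h)}+\tau^{-(n-1)}D_{n-1}(W_y\setminus G'_y)\Big].$$
The box of each $h\in G'$ lies in a single slice. By induction, the bracket for $y$ is at most $|W_y|$. This proves the claim.

Now order the $N$ coordinates uniformly at random. Let $\ell(h)$ count the long sides of $Q_h$ that precede all its short sides, and shrink each remaining side $i$ to $\{h_i\}$. The claim gives $\sum_{h\in G}\tau^{-\ell(h)}\le|W|$.

A given set of $s$ long sides precedes all $N-t$ short sides with probability $\binom{N-t+s}{s}^{-1}$. Hence
$$E\binom{\ell(h)}s=\binom ts\Big/\binom{N-t+s}s=\binom N{t-s}\Big/\binom Nt.$$
Expanding $\tau^{-\ell}=(1+\frac{1-\tau}{\tau})^\ell$ gives
$$E\,\tau^{-\ell(h)}=\sum_{s=0}^t\Big(\frac{1-\tau}\tau\Big)^s\frac{\binom N{t-s}}{\binom Nt}=\sum_{s=0}^t\frac{\beta_{t-s}}{\beta_t}=\frac{F(t)}{\beta_t}.$$
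Therefore $|G|\,F(t)/\beta_t\le|W|$. ∎

## B Proof of Proposition 1

Replacing one example changes $p_{\mathbf x}$ by at most $1/m\le\gamma$ in each coordinate. Apply Assumption 2 along a chain of such replacements. This shows that $S_R$ is also a feasible set for the sample $(1,\dots,1)$, and likewise for $(2,\dots,2)$. Membership of $h$ in $S_R$ thus depends only on $h_1$, and also only on $h_2$, so it is constant. Truthfulness gives $S_R=\mathcal Y^N$.

Fix one $R_{\mathbf x}\in M(\mathbf x)$ for each sample. It is available for every labeling. The risks of the resulting classifier against the constant labelings $0$ and $1$ sum to at least one. So for one of these two labelings, the risk is at least $1/2$ with probability at least $1/2$. ∎

## C Proof of Theorem 1

For each $\mathbf x$, list the finitely many distinct feasible sets in its menu as $S_1,S_2,\dots$, and fix a representative function $R_s$ for each. Let $\sigma(h)$ be the first $s$ with $h\in S_s$. The labeler sends $R_{\sigma(h^*)}$, which is available by reciprocity.

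Fix $\mathbf x$ and the algorithm's random bits, and let $c^s$ be the output on $R_s$. Let $U(h)$ be the set of ambiguous points of $S_{\sigma(h)}$ at which $c^{\sigma(h)}$ agrees with $h$. The worst feasible loss is one at an ambiguous point, and equals the true loss elsewhere. Therefore
$$B(c^{\sigma(h)},R_{\sigma(h)})-d_{p_{\mathbf x}}(c^{\sigma(h)},h)=p_{\mathbf x}(U(h)).\tag{6}$$

By $j$-separability, there is a $j$-box $Q_h$ with $h\in Q_h\subseteq S_{\sigma(h)}$ and long sides $U(h)$. Any other $h'\in Q_h$ has $\sigma(h')\le\sigma(h)$, and in case of equality $U(h')\subsetneq U(h)$. So $h$ is last in $Q_h$ when labelings are ordered lexicographically by $(\sigma,|U|)$, with ties broken arbitrarily.

Apply Lemma 1 with $\pi$ uniform. It shows that $p_{\mathbf x}(U(h))$ is stochastically dominated by $\sum_ip_{\mathbf x}(i)I_i$, where the $I_i$ are independent $\mathrm{Bernoulli}(\tau)$ variables. By Hoeffding's inequality, (6) exceeds
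$$\tau+\|p_{\mathbf x}\|_2\sqrt{\tfrac12\ln(1/\delta)}$$
for at most a $\delta$ fraction of labelings.

Averaging over $\mathbf x$ and the random bits gives one $h^*$ for which this event has probability at most $\delta$. Uniform convergence for this $h^*$ and a union bound complete the proof. ∎

## D Proof of Theorem 2

**Lower bound.** Fix a family, an algorithm, a sample and the random bits. For $R\in M(\mathbf x)$, let $\mathrm{amb}(R)$ be the number of ambiguous points. Let $e(R,h)$ be the number of those points at which the output on $R$ differs from $h$. Define the integer
$$\varphi(h)=\min_{R\in M(\mathbf x):\,h\in S_R}\big[\min\{u,\mathrm{amb}(R)\}-e(R,h)\big],$$
and let $W_t=\{h:\varphi(h)\le t\}$. Then $W_u=\mathcal Y^N$. Every $h\in W_{u-r-1}$ causes failure, because its minimizing $R$ has $\mathrm{amb}(R)<u$ or $e(R,h)>r$.

Suppose $\varphi(h)=t\ge1$, and let $R$ attain the minimum. The output on $R$ agrees with $h$ at $\mathrm{amb}(R)-e(R,h)\ge t$ ambiguous points. Choose $t$ of them as the long sides of a $j$-box $Q_h$ with $h\in Q_h\subseteq S_R$. Every other $h'\in Q_h$ has $e(R,h')>e(R,h)$, so $\varphi(h')<t$.

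Lemma 2 therefore applies with $G=W_t\setminus W_{t-1}$ and $W=W_t$. It gives
$$|W_{t-1}|\ \ge\ \Big(1-\frac{\beta_t}{F(t)}\Big)|W_t|=\frac{F(t-1)}{F(t)}\,|W_t|.$$
Multiplying over $t=u-r,\dots,u$ yields $|W_{u-r-1}|\ge\eta k^N$.

So for every sample and every choice of random bits, at least an $\eta$ fraction of labelings cause failure. By averaging, some $h^*$ fails with probability at least $\eta$.

**Upper bound.** Use the construction of Section 4. Call $h$ *good* if
$$u-r\ \le\ \min_{z\in\mathcal Z}|T_z(h)|\ \le\ u,$$
where an empty minimum is infinite, and *bad* otherwise.

A good $h$ lies in the box of an admissible pair. To see this, take $z\in\mathcal Z$ with $|T_z(h)|\le u$, and obtain $g$ from $h$ by changing $u-|T_z(h)|$ decoy labels to non-decoys. Hence no singleton was added for $h$, and every set of the cover containing $h$ has exactly $u$ long sides. By (2), for any admissible pair $(z,g)$ representing such a set, $g$ differs from $h$ at $u-|T_z(h)|\le r$ points.

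A run can therefore fail only if $\mathbf x$ misses a point or $h^*-\zeta(\mathbf x)$ is bad. Letting $m\to\infty$ shows that $\delta^*(u,r)$ is at most the fraction of bad labelings.

If $\mathcal Z$ has one element, this fraction is $F(u-r-1)+1-F(u)$.

For the other bound, let $\mathcal Z$ consist of a $\mathrm{Poisson}(\lambda/F(u))$ number of independent uniform vectors. For fixed $h$ and uniform $z$, the count $|T_z(h)|$ is $\mathrm{Binomial}(N,\tau)$. So with probability $e^{-\lambda}$, no $z\in\mathcal Z$ has $|T_z(h)|\le u$. With probability at most $\lambda\eta$, some $z\in\mathcal Z$ has $|T_z(h)|\le u-r-1$. Taking $\lambda=\ln(1/\eta)$ makes the expected bad fraction at most $\eta\ln(e/\eta)$, and some list does at least this well. ∎

## E Proofs of Corollaries 1 and 2

Put $u=\lfloor\rho N\rfloor$ and $s_N=\sqrt{\tau(1-\tau)N}$. Both $\eta$ and $\delta^*$ are nonincreasing in $r$.

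*Corollary 1(a).* The ratio
$$\frac{\beta_{t-1}}{\beta_t}=\frac{t(1-\tau)}{(N-t+1)\tau}$$
is at most $\kappa<1$ for $t\le u$, and it tends to $\kappa$ when $u-t$ is fixed. By dominated convergence, $F(u-s)/\beta_u\to\kappa^s/(1-\kappa)$ for fixed $s$. Hence $\eta\to\kappa^{r+1}$ for fixed $r$.

For large $N$, Theorem 2 therefore excludes every $r$ with $\kappa^{r+1}>\delta$. It admits the least $r$ with $\kappa^{r+1}\le\delta/(4\ln(1/\delta))$, because then $\kappa^{r+1}\ln(e/\kappa^{r+1})<\delta$. The two thresholds differ by $O(\ln\ln(1/\delta))$.

*Corollary 1(b).* For $r=\lfloor bs_N\rfloor$ with fixed $b>0$, the central limit theorem gives $\eta\to2\Phi(-b)$. The lower bound exceeds $\delta$ for small $b$, and the upper bound is below $\delta$ for large $b$.

*Corollary 1(c).* Here $F(u)\to1$. For $r=\lfloor(\rho-\tau)N+bs_N\rfloor$, both $\eta$ and $F(u-r-1)+1-F(u)$ tend to $\Phi(-b)$. Take $b$ on either side of $\Phi^{-1}(1-\delta)$. ∎

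*Corollary 2.* In all three cases, for large $N$, the construction has bad fraction below $\xi/2$ for some $r=\max\{\rho-\tau,0\}N+o(N)$. On a run that does not fail, the risk is at most $r/N$. Moreover, every classifier $c'$ has $B(c',R)$ at least the empirical mass of the ambiguous points, which is at least $u/N-\mathrm{TV}(p_{\mathbf x},\mu)$. Take $N$ large and then $m$ large. ∎

## F Proof of Theorem 3

**(a)** Condition on the event in Assumption 2′. For each sample in this event, fix $R_{\mathbf x}$ with feasible set $S$. It is available for every $h^*\in S$, and the law of the output $c$ on $R_{\mathbf x}$ does not depend on $h^*$.

Write $d=d_\mu$. Let $b(c)=\max_{h\in S}d(c,h)$, and let $g=g(c)$ be a maximizer. For $h\in S$, put $V_h=d(c,h)/b(c)\in[0,1]$, with $V_h=1$ if $b(c)=0$. We show that $EV_{h^*}\ge1/2$ for some $h^*\in S$. This is immediate if $b(c)=0$ almost surely.

Otherwise, reweight the law of $c$ in proportion to $\mathbf 1\{b(c)>0\}/b(c)$, and write $\tilde E$ for the new expectation. Let $(c',g')$ be an independent copy of $(c,g)$ under this law. If $P_i$ and $P_i'$ are the reweighted probability vectors of $c_i$ and $g_i$, then
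$$2\tilde Ed(c,g')-\tilde Ed(c,c')-\tilde Ed(g,g')=\sum_i\mu(i)\|P_i-P'_i\|_2^2\ \ge\ 0.$$
This is the standard fact that the Hamming metric has negative type.

Now add the triangle inequalities $d(c,g)\le d(c,c')+d(c',g)$ and $d(c,g)\le d(c,g')+d(g',g)$. Taking expectations,
$$2\tilde Eb(c)\ \le\ \tilde Ed(c,c')+\tilde Ed(g,g')+2\tilde Ed(c,g')\ \le\ 4\tilde Ed(c,g').$$
Since $g'$ is independent of $c$, some fixed $h^*\in S$ has $\tilde Ed(c,h^*)\ge\frac12\tilde Eb(c)$. Undoing the reweighting gives
$$E\big[V_{h^*}\mathbf 1\{b(c)>0\}\big]\ \ge\ \tfrac12\Pr[b(c)>0],$$
and hence $EV_{h^*}\ge1/2$.

Since $V_{h^*}\le1$, it follows that $\Pr[V_{h^*}>a]\ge\frac{1/2-a}{1-a}$. Finally, $b(c)\ge B(c,R_{\mathbf x})-\mathrm{TV}(p_{\mathbf x},\mu)$, and the conditioning event has probability at least $1-\delta$.

**(b)** Identify $\mathcal X$ with the nonzero vectors of $\mathbb F_2^{\log_2n}$, and let $K$ be the set of linear functions on them (the simplex code). It has $n$ elements, any two of which differ at $n/2$ points. Take the cover by cosets of $K$, with zero shift. Assumption 2′ holds once all points are sampled with probability at least $1-\delta$.

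Given a coset, the algorithm picks a uniform member $g$ and outputs its complement $c$. Then $B(c,R)=1$. With probability $1-1/n$ we have $g\ne h^*$, and in that case the risk is
$$\frac{n-1-n/2}{n-1}=\frac{n-2}{2n-2}.\qquad∎$$

## G Proof of Theorem 4

Choose $s\ge1$ with $k^{-s}<\xi/2$, and $N>s$ with $s/N<\xi/2$. Let $H_0=\{h:h_1=\dots=h_s=0\}$. For $h\notin H_0$, define $h^\dagger\in H_0$ by $h^\dagger_i=h_i+1$ for $i>s$.

Cover $\mathcal Y^N$ by the pairs $\{h,h^\dagger\}$ with $h\notin H_0$ and the singletons of $H_0$, and use the standard shift. Given a pair, the algorithm outputs its member outside $H_0+\zeta(\mathbf x)$. Otherwise it outputs any feasible labeling.

For large $m$ and every $h^*$, with probability at least $1-\xi$, all points are sampled, $h^*-\zeta(\mathbf x)\notin H_0$, and $\mathrm{TV}(p_{\mathbf x},\mu)\le\xi/2$. On this event $h^*$ belongs to exactly one set of the shifted cover, and the algorithm outputs $h^*$. The other member of that set disagrees with $h^*$ at every point $i>s$. Thus the risk is zero and $B(c,R)\ge1-s/N-\xi/2\ge1-\xi$. ∎
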